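# Inductive Bias in Transformers That Learn Features: A View From the Subgroups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Gaussian process limit, a transformer pays for each component of its target with at least the dimension of the irreducible representation of the symmetric group that contains it. We find the law that replaces this one when features are learned. For each subgroup of the symmetric group, take the cheapest irreducible representation in which the data break that symmetry. The *leap dimension* $\kappa$ is the largest of these costs over the subgroups that have to be broken. Noisy gradient descent on any unmasked transformer with i.i.d. positional encodings costs at least $\kappa$. Our main result is the converse, for every dataset whose symmetries have boundedly many orbits on the $L$ positions. A suitably initialized transformer learns at a cost polynomial in $\kappa$ and $L$ when the inputs are exchangeable, and at cost $\kappa^2$ times a quasi-polynomial in $L$ without exchangeability. The polynomial bound rests on a new theorem about finite groups: every generating set of a transitive group of degree $n$ moves every unit vector of a nontrivial $m$-dimensional irreducible representation by at least $(nm)^{-C}$.

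## 1. Introduction

A transformer with i.i.d. positional encodings starts training without knowing which position is which. Lavie, Gur-Ari and Ringel (2024) turned this observation into a quantitative inductive bias. In the Gaussian process (GP) limit, and on permutation symmetric data, the kernel is degenerate on the irreducible representations (irreps) of the symmetric group $S_L$. A component of the target in an irrep of dimension $L^k$ then needs $\Omega(L^k)$ samples.

That argument needs fixed features and symmetric data. With feature learning its conclusion can fail. The staircase $x_1+x_1x_2+\dots+x_1\cdots x_k$ has a component in an irrep of dimension about $L^k$, yet it can be learned one variable at a time (Abbe et al., 2023). Symmetry still gives lower bounds for gradient descent (Abbe and Boix-Adserà, 2022). Matching upper bounds are known for beating a trivial predictor, and for targets that depend on a few coordinates or directions. To our knowledge it has remained open whether representation theory determines the cost of learning a general target to small error.

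We show that it does, once the dimension count is applied to *every subgroup* of $S_L$. A learner that has identified the positions up to a subgroup $H$ can progress if the data have weight on a small irrep of $H$. Measuring that component reduces $H$ to a proper subgroup, and the process repeats. The difficulty is that the measurement is noisy. The permutations it leaves undecided could still generate all of $H$, and we must rule this out for arbitrary subgroups and irreps.

The contributions are as follows.

- We define the leap dimension of a dataset and prove that it characterizes the best possible training cost, up to a polynomial for exchangeable inputs and up to a further quasi-polynomial factor in general (Theorem 2.3). The target need not be sparse or of low degree.
- We prove a polynomial spectral gap for all generating sets of transitive permutation groups in representations of polynomial dimension (Theorem 2.4).
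- We show that on stationary data of generic prime length, the cost of the whole task is set by its *easiest* non-symmetric component (Corollary 3.1). In the GP limit it is set by the hardest.
- We show that our hypothesis on the number of orbits cannot simply be dropped (Proposition 3.2).

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line.

## 2. Methods

### 2.1 Model

#### 2.1.1 Network architecture

An input is a sequence $X\in[V]^L$, with $L,V\ge2$. A permutation $h\in S_L$ acts by $(hX)_a=x_{h^{-1}(a)}$. A network has parameters $\theta=(w,p)$, where $p=(p_1,\dots,p_L)$ are the positional encodings, and an output $F(w,p;X)\in\mathbb R^V$ that is differentiable in $\theta$. We require only that
$$F(w,hp;hX)=F(w,p;X)\qquad\text{for all }h\in S_L. \tag{1}$$
This holds for unmasked transformers of any width, depth and number of heads, read out by pooling or at a dedicated token. At initialization the $p_a$ are i.i.d. and independent of $w$. The law of $w$ is arbitrary, and frozen weights are regarded as part of $F$.

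#### 2.1.2 Task, loss and training protocol

A dataset is a distribution $P$ of samples $z=(X,y)$, where $y\in[V]$ is the token to be predicted. The loss is $\ell(\theta;z)=\frac12\|F(\theta;X)-e_y\|^2$, and the error of a predictor is
$$\mathcal E_P(F)=\mathbb E_P\|F(X)-P(\cdot\mid X)\|^2 .$$
Training consists of $T$ steps of noisy gradient descent with weight decay,
$$\theta_{t+1}=(1-\lambda)\theta_t-\eta\,\mathbb E_P\big[\operatorname{clip}_R\nabla_\theta\ell(\theta_t;z)\big]+\tau\xi_t . \tag{2}$$
Here $\operatorname{clip}_R$ projects onto the ball of radius $R$, and the $\xi_t$ are independent standard Gaussian vectors. This is discretized Langevin dynamics, in the form used by Abbe and Boix-Adserà (2022).

The **cost** of a run is its accumulated signal-to-noise ratio $T\eta^2R^2/\tau^2$. We write $\mathcal C_\varepsilon(P)$ for the infimum of the cost over all networks, initializations and hyperparameters that reach error at most $\varepsilon$ with probability at least $2/3$.

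The network may be designed for $P$, and its size is not charged. The one thing it cannot be told is which encoding belongs to which position. So $\mathcal C_\varepsilon(P)$ isolates the price of permutation symmetry.

#### 2.1.3 Datasets

Let $hP$ be the law of $hz=(hX,y)$. The symmetry group of the dataset is $G_P=\{h:hP=P\}$, and $r$ denotes its number of orbits on the positions. Stationary data on a periodic window, such as prediction of a token masked at a uniform position, have $r=1$. A target that depends on $s$ positions of an i.i.d. sequence has $r\le s+1$.

We call the *inputs exchangeable* if the marginal law of $X$ is $S_L$-invariant. This puts no restriction on the target.

### 2.2 Theory

#### 2.2.1 Subgroups and their representations

For a subgroup $H\le S_L$, let $\mathcal E(H)$ be the least error of an $H$-invariant predictor. Let $P_H$ be the average of $hP$ over $h\in H$, and let $\rho_H=dP/dP_H$. The group $H$ acts orthogonally on the real space $L^2(P_H)$. Define
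$$D(H)=\min_W\frac{\dim W}{\|\Pi_W\rho_H\|^2}, \tag{3}$$
where $W$ ranges over the nontrivial irreducible $H$-subspaces and $\Pi_W$ is the orthogonal projection. Thus $D(H)$ is the dimension of an irrep divided by the weight that the data put on it. It is infinite if $P=P_H$.

**Proposition 2.1.** *With $h$ uniform on $H$,*
$$\frac1{D(H)}=\max_{\phi}\frac{\operatorname{Var}_h(\mathbb E_{hP}\phi)}{\mathbb E_{P_H}\phi^2}\le1 .$$

*Proof.* We have $\mathbb E_{hP}\phi=\langle h\rho_H,\phi\rangle$ and $\mathbb E_h h\rho_H=1$. The maximum is therefore the top eigenvalue of the covariance operator $\Sigma_H$ of the random vector $h\rho_H$. This operator commutes with $H$ and vanishes on invariant functions. For each nontrivial irreducible $W$,
$$\|\Pi_W\rho_H\|^2=\operatorname{tr}(\Pi_W\Sigma_H)\le\|\Sigma_H\|\dim W,$$
with equality when $W$ lies in the top eigenspace. The bound by $1$ is Jensen's inequality. ∎

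**Definition 2.2.** The **leap dimension** of $P$ at accuracy $\varepsilon>0$ is
$$\kappa_\varepsilon=\max\{D(H):\ G_P\le H\le S_L,\ \ \mathcal E(H)\ge\varepsilon\}.$$
If there is no such subgroup, set $\kappa_\varepsilon=1$.

**Theorem 2.3.** *Let $P$ be any dataset, and let $r$ be the number of orbits of $G_P$.*

*(a) If $\kappa_{2\varepsilon}\ge6/\varepsilon^2$, then $\mathcal C_\varepsilon(P)\ge\kappa_{2\varepsilon}$.*

*(b) If the inputs are exchangeable, then $\mathcal C_\varepsilon(P)\le(L^rV\kappa_\varepsilon)^C$.*

*(c) For arbitrary inputs, $\mathcal C_\varepsilon(P)\le V^C\exp\!\big(C(r\log L)^5\big)\,\kappa_\varepsilon^2$.*

*The bounds (b) and (c) are attained in at most $L^2$ steps by a transformer with one attention head between two MLPs. The number of its trained parameters is polynomial in $L$ and $V$.*

In particular, take a sequence of datasets with exchangeable inputs, bounded $r$ and polynomial vocabulary. It can be learned to every fixed accuracy at polynomial cost **if and only if** $\kappa_\varepsilon$ is polynomial in $L$ for every fixed $\varepsilon$.

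Part (a) adapts the argument of Abbe and Boix-Adserà (2022) to inputs that need not be symmetric, and is proved in Appendix A. Parts (b) and (c) are the new direction, and are proved in Appendix C.

#### 2.2.2 Breaking one symmetry at a time

Suppose the positions are known up to $H$, and let $W$ attain the minimum in (3). One gradient step measures a vector $hv$ in a copy of $W$, where $v$ is known and $h\in H$ is not. After a measurement of precision $\delta$, the remaining ambiguity lies in the subgroup
$$H'=\big\langle h\in H:\ \|hv-v\|<\delta\big\rangle .$$
If $H'\ne H$ at every stage, the process ends within $\log_2L!$ stages. The next theorem shows that polynomial precision is enough for this.

**Theorem 2.4.** *Let $H$ be a transitive permutation group of degree $n\ge2$, and let $S$ be any generating set of $H$. Let $U$ be a unitary representation of dimension $m$ with no nonzero invariant vector. Then*
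$$\max_{s\in S}\|sv-v\|\ge(nm)^{-C}\|v\|\qquad\text{for all }v\in U.$$

For subrepresentations of small permutation representations this is the elementary gap of a connected graph. Not every small irrep arises in that way. The proof, in Appendix B, uses the classification of finite simple groups. It yields the following step.

**Lemma 2.5.** *Let $G_P\le H\le S_L$ with $\mathcal E(H)\ge\varepsilon$. Put $\gamma=(L^rV\kappa_\varepsilon)^{-C}$ in case (b), and $\gamma=\exp(-C(r\log L)^5)$ in case (c). Put $\delta=\gamma/(4\kappa_\varepsilon)$.*

*Then there are a proper subgroup $H'<H$ containing $G_P$ and a map $\phi$ from samples to a Euclidean unit ball with the following property. The vectors $\mathbb E_{hP}\phi$, for $h\in H$, have norm at least $\delta$, and those coming from different cosets $hH'$ are at least $\delta$ apart.*

### 2.3 Example: Sparse Targets

Let $X$ be uniform on $\{\pm1\}^L$, and let $y=\pm1$ have conditional mean $f(x_1,\dots,x_s)$, where $f$ is fixed, nonconstant and bounded by $1/2$. The *leap* of $f$ is the least $k$ for which its monomials can be listed so that each brings at most $k$ new variables (Abbe et al., 2023).

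**Claim 1.** *For small fixed $\varepsilon$, $\kappa_\varepsilon=\Theta(L^k)$.*

*Proof.* Let $L>2s$ and $H\ge G_P$. Then $H$ contains the full symmetric group on the orbit of the irrelevant positions. Let $J\subseteq[s]$ be the complement of this orbit.

If all monomials of $f$ lie in $J$, then $D(H)=O(1)$ or $\mathcal E(H)=0$. Otherwise some monomial $x_A$ has $1\le|A\setminus J|\le k$. The test function $yx_A$ in Proposition 2.1 then gives $D(H)=O(L^k)$.

For the lower bound, let $J$ consist of the variables reachable by steps that each bring fewer than $k$ new variables. Let $H=G_P\cdot\operatorname{Sym}([L]\setminus J)$. The part of $f$ supported in $J$ is $H$-invariant. At least one monomial remains, and each remaining monomial has an orbit of size $\Omega(L^k)$. Hence $\mathcal E(H)=\Omega(1)$, and Bessel's inequality gives $D(H)=\Omega(L^k)$. ∎

So the leap dimension extends the leap from sparse targets to all datasets.

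## 3. Further Results

### 3.1 Stationary Data

For stationary data only the subgroups containing the cyclic shift matter, and there can be very few of them.

**Corollary 3.1.** *Let $L>V$ be a prime other than $11$ and $23$, and not of the form $(q^d-1)/(q-1)$ with $q$ a prime power. If $P$ is invariant under cyclic shifts, then*
$$\kappa_\varepsilon\le\max\{D(S_L),\ 4L^2/\varepsilon^2\}.$$

By Lemma A.1, beating the best symmetric predictor by $\varepsilon$ costs at least $D(S_L)$, provided $D(S_L)\ge6/\varepsilon^2$. By the corollary and Theorem 2.3, learning the whole task costs a polynomial in $D(S_L)$, $L$, $V$ and $1/\varepsilon$, with an extra quasi-polynomial factor if the inputs are not exchangeable. Learning is therefore all or nothing. One detectable component in one small nontrivial irrep of $S_L$ gives access to all the other components, whatever their dimension.

### 3.2 Datasets With Many Orbits

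When $r$ is large there is a second obstruction, which comes from permutations of very large order.

**Proposition 3.2.** *For infinitely many $L$ there is a dataset with exchangeable inputs and $V=L$ such that $\kappa_\varepsilon=O(L^4)$ for all $\varepsilon$, while $\mathcal C_{1/200}(P)\ge c\,e^{\sqrt L/2}$.*

Both statements are proved in Appendix D.

**Remark 3.3.** An upper bound free of $r$ holds if dimensions are counted over $\mathbb Q$. In (3), replace $\dim W$ by the least dimension of a rational representation of $H$ containing $W$, and call the resulting leap dimension $\kappa^{\mathbb Q}_\varepsilon$. Then every dataset with exchangeable inputs satisfies $\mathcal C_\varepsilon(P)\le(LV\kappa_\varepsilon^{\mathbb Q})^C$. The proof is at the end of Appendix C.

## 4. Discussion

The dimension law of the GP limit survives feature learning in a recursive form. At each stage the learner pays for the cheapest irrep of the symmetry that is still unbroken, and the most expensive stage determines the total. For bounded $r$, permutation symmetry imposes no further cost beyond the factors in Theorem 2.3. Asymmetry of the inputs enters $\rho_H$ on the same footing as asymmetry of the target, so the data need not be permutation symmetric.

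The result has limits. The lower bound holds for every network satisfying (1), but the upper bounds use a transformer built for the dataset, whose frozen part may be exponentially large. We do not claim that a standard initialization attains them. The training model uses population gradients with injected noise. Causal masks and rotary encodings violate (1) and are not covered. The exponent $C$ is not optimized. The factor in Theorem 2.3(c) would become polynomial, for bounded $r$, if transitive groups were shown to have polynomial diameter.

### 4.1 Related Works

*Inductive bias of transformers.* Proposition 2.1 is the trace argument of Lavie et al. (2024), applied to the orbit of the data instead of a kernel. Rubin et al. (2025) and Lavie et al. (2026) study Bayesian feature learning in attention on specific tasks, using scaling and saddle point arguments.

*Equivariant learning.* Ng (2004) observed that an equivariant algorithm which learns one target learns its whole orbit. Abbe and Boix-Adserà (2022) combined this with the comparison method of Abbe and Sandon (2020). For symmetric inputs, their alignment is the counterpart of $1/D(H)$. They characterize weak learning by fully connected networks and give necessary conditions for sparse targets. Leap exponents characterize query complexity for sparse functions (Joshi et al., 2024) and efficient sample complexity for Gaussian multi-index models (Damian et al., 2025). In those settings the relevant subgroups are stabilizers of coordinates or subspaces. General statistical query dimensions (Szörényi, 2009; Feldman, 2017) maximize over arbitrary families of hypotheses, and Theorem 2.3 says that subgroups suffice. The idea of running a query algorithm inside gradient descent is taken from Abbe and Sandon (2020) and Abbe et al. (2021).

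*Finite groups.* The diameter bound of Helfgott and Seress (2014), which builds on Babai and Seress (1992), gives a quasi-polynomial gap in every representation of a transitive group. Theorem 2.4 improves this in polynomial dimension. Our reduction to simple groups follows the usual Clifford-theoretic pattern, as in Collins (2007) and Green (2020). Restriction to unipotent radicals is the method of Landazuri and Seitz (1974), and Guralnick et al. (2020) give much finer information on small representations of classical groups.

## Appendix A. The Lower Bound

**Lemma A.1.** *Let $h$ be a random permutation, and let $\bar P=\mathbb E_h\,hP$. Suppose that*

- *$\operatorname{Var}_h(\mathbb E_{hP}\phi)\le\mathbb E_{\bar P}\phi^2/D$ for all $\phi$, where $D\ge6/\varepsilon^2$;*
- *$\mathbb E_h\,\mathcal E_{hP}(F)\ge b$ for every predictor $F$.*

*Then any training run on $P$ that reaches error at most $b-\varepsilon$ with probability at least $2/3$ has cost at least $D$.*

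*Proof.* The map $(w,p)\mapsto(w,hp)$ is orthogonal and preserves the initial law. By (1) it carries training on $P$ to training on $hP$. So the probability of success is the same for every $hP$.

Let $\mathcal C$ be the cost. Let $\mu_h$ and $\bar\mu$ be the laws of the trajectory (2) when training on $hP$ and on $\bar P$. Write $\phi_t(z)$ for the clipped gradient at step $t$. The chain rule gives
$$\mathrm{KL}(\bar\mu\,\|\,\mu_h)=\frac{\eta^2}{2\tau^2}\sum_{t<T}\mathbb E_{\bar\mu}\big\|\mathbb E_{hP}\phi_t-\mathbb E_{\bar P}\phi_t\big\|^2 .$$
The law $\bar\mu$ does not depend on $h$. Applying the first hypothesis to each coordinate of $\phi_t$ bounds the average over $h$ by $\mathcal C/(2D)$. By Pinsker's inequality, the average total variation distance is at most $\frac12\sqrt{\mathcal C/D}$.

Now fix a predictor $F$. Project its values onto the probability simplex, which does not increase any error. Then $\phi(z)=\|F(X)-e_y\|^2-1$ lies in $[-1,1]$, and $\mathcal E_{hP}(F)-\mathbb E_{hP}\phi$ does not depend on $h$. By Chebyshev's inequality,
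$$\Pr_h\big(\mathcal E_{hP}(F)\le b-\varepsilon\big)\le\frac1{D\varepsilon^2}\le\frac16 .$$
Applying this to the final predictor under $\bar\mu$ gives $\frac23\le\frac16+\frac12\sqrt{\mathcal C/D}$. ∎

*Proof of Theorem 2.3(a).* Take $h$ uniform on a subgroup $H$ attaining $\kappa_{2\varepsilon}$. The first hypothesis is Proposition 2.1. The second holds with $b=2\varepsilon$, because convexity gives
$$\mathbb E_h\,\mathcal E_{hP}(F)=\mathbb E_h\,\mathcal E_P(F\circ h)\ge\mathcal E_P(\mathbb E_hF\circ h)\ge\mathcal E(H).\qquad∎$$

## Appendix B. A Polynomial Gap for Every Generating Set

In this appendix all groups are finite and all vector spaces are complex. Besides the classification of finite simple groups and their standard subgroup structure, we use four published results.

**(F1)** A simple group of Lie type of rank $\ell$ over $\mathbb F_q$ has no nontrivial projective representation of degree below $q^{c\ell}$ (Landazuri and Seitz, 1974). The same bound follows for its perfect central extensions, and for nontrivial permutation actions.

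**(F2)** If a partition $\lambda$ of $t$ has Frobenius coordinates $(\alpha_i\mid\beta_i)$ and its irrep has dimension $d_\lambda>1$, then $(t-1)!/\prod_i\alpha_i!\beta_i!\le d_\lambda^{\,C}$ (Larsen and Shalev, 2008, Theorem 2.2).

**(F3)** The product of the orders of the abelian composition factors of a primitive group of degree $n$ is at most $n^4$ (Pyber, 1993; see also Guralnick et al., 2017).

**(F4)** For large $t$, a subgroup of $A_t$ of index below $2^{t/2}$ lies between the pointwise and setwise stabilizers of a set of $s<t/2$ points (Dixon and Mortimer, 1996, Theorem 5.2A).

### B.1 Representations spanned by short orbits

Call a representation **$N$-spanned** if it is spanned by vectors whose orbits have at most $N$ elements. This property passes to equivariant images. The tensor product of an $N$-spanned and an $N'$-spanned representation is $NN'$-spanned.

**Lemma B.1.** *Let $K=\langle S\rangle$ act unitarily on an $N$-spanned space of dimension $m$ with no nonzero invariant vector. Then $\max_{s\in S}\|sv-v\|\ge N^{-3/2}m^{-1/2}\|v\|$ for all $v$.*

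*Proof.* Project $v$ to an irreducible summand on which it has norm at least $\|v\|/\sqrt m$. This summand is spanned by one orbit of size at most $N$. It therefore embeds, isometrically after scaling, in the space of functions on that orbit.

The projected vector becomes a function $u$ of mean zero. If every generator moves $u$ by at most $\delta$, then its values differ by at most $\delta$ along each edge of the connected Schreier graph. So $|u|\le N\delta$ everywhere, and $\|u\|\le N^{3/2}\delta$. ∎

**Lemma B.2.** *For $t\ge7$, every $m$-dimensional representation of $A_t$ is $m^C$-spanned.*

*Proof.* It suffices to treat a nontrivial irrep. Then $m\ge t-1$, and the irrep is a summand of an irrep $S^\lambda$ of $S_t$ with $d_\lambda\le2m$.

The diagram of $\lambda$ is built by alternately adding a row of $\alpha_i+1$ boxes and a column of $\beta_i$ boxes. By Pieri's rule and Frobenius reciprocity, $S^\lambda$ has a nonzero vector on which $\prod_iS_{\alpha_i+1}\times S_{\beta_i}$ acts by signs. Its orbit spans $S^\lambda$. The size of the orbit is at most $2\,t!/\prod_i\alpha_i!\beta_i!\le2t(2m)^C$, by (F2). ∎

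### B.2 A structure theorem for linear groups

A projective representation is a homomorphism $H\to\mathrm{PGL}(U)$. It gives an ordinary representation on $\operatorname{End}U$ by conjugation. The lifts of its image to $\mathrm{SL}(U)$ form a finite group, so complete reducibility and Clifford theory apply.

**Proposition B.3.** *There is an absolute constant $C_0$ with the following property. For every projective representation of a group $H$ on an $m$-dimensional space $U$, there are a subgroup $K$ of index at most $m^{C_0}$ and a nonzero $K$-invariant subspace $E$ such that $\operatorname{End}E$ is $m^{C_0}$-spanned under $K$.*

*Proof.* We use induction on $m$. The case $m=1$ is trivial, and we may assume that $H\le\mathrm{PGL}(U)$ is irreducible. There are two ways to close the induction.

**Reduction I.** Suppose $H_1\le H$ preserves a nonzero subspace $\Omega\otimes U'$ and acts on it by a tensor product of projective representations. Suppose also that, for some $a>1$,
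$$\dim U'\le m/a,\qquad[H:H_1]\le a^{C_0},\qquad\operatorname{End}\Omega\text{ is }a^{C_0}\text{-spanned}.$$
Induction gives a pair $(K,E')$ for $H_1$ acting on $U'$. Then $(K,\Omega\otimes E')$ works for $H$.

**Reduction II.** Suppose $Q\le H$ has an irreducible constituent $\Omega$ in $U$ of multiplicity at most $m/a$, where $a>1$ and
$$|Q|^2\,[H:N_H(Q)]\le a^{C_0}.$$
The lifts of $Q$ span an algebra of dimension at most $|Q|$, so $U$ has at most $|Q|$ isotypic components under $Q$. Let $H_1$ be the stabilizer in $N_H(Q)$ of the component $\Omega\otimes U'$. It normalizes $\operatorname{End}\Omega\otimes1$, so it acts by a tensor product.

The $|Q|^2$ lifts $u$ of elements of $Q$ that satisfy $u^{|Q|}=1$ are permuted by $H_1$. Their restrictions span $\operatorname{End}\Omega$. Hence Reduction I applies.

Now let $M$ be a minimal normal subgroup of $H$. If $U$ has $a\ge2$ isotypic components under $M$, then $H$ permutes them transitively. We apply Reduction I to one component and its stabilizer, with $\Omega=\mathbb C$.

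So assume that $U=\Omega\otimes U'$, where $\Omega$ is a faithful irreducible projective representation of $M$. In particular $\dim\Omega\ge2$.

*Case 1: $M$ is abelian.* Lifts of elements of $M$ are eigenvectors for conjugation by $M$. By Schur's lemma, different elements give different characters. So $|M|\le(\dim\Omega)^2$. Apply Reduction II with $Q=M$ and $a=\dim\Omega$.

Otherwise $M=G_1\times\dots\times G_k$, where the $G_i$ are copies of a nonabelian simple group $G$ and $H$ permutes them transitively. If an element of $\mathrm{PGL}(U)$ centralizes a perfect group, then their lifts commute, since the commutator defines a homomorphism from that group to the scalars. It follows that $\Omega=\Omega_1\otimes\dots\otimes\Omega_k$, where the lifts of $G_i$ span $\operatorname{End}\Omega_i$. All the $\Omega_i$ have the same dimension $a_0\ge2$.

*Case 2: $G$ has bounded order, or is of Lie type and bounded rank.* By (F1), $|G|\le a_0^C$. Apply Reduction II with $Q=M$ and $a=a_0^k$.

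*Case 3: $G=A_t$ with $t\ge7$.* The centralizer $C_H(G_1)$ acts trivially on $\operatorname{End}\Omega_1$, and $G_1C_H(G_1)$ has index at most $2$ in $N_H(G_1)$. By Lemma B.2, $\operatorname{End}\Omega_1$ has an $N_H(G_1)$-invariant spanning set of size at most $a_0^C$.

Transport this set to each $\operatorname{End}\Omega_i$ by elements of $H$. The products of one member from each set form an $H$-invariant spanning set of $\operatorname{End}\Omega$, of size at most $a_0^{Ck}$. Apply Reduction I with $H_1=H$ and $a=a_0^k$.

*Case 4: $G$ is classical of large rank $\ell$ over $\mathbb F_q$.* In $G_1$, take the parabolic subgroup fixing a point of the natural module, singular if there is a form. Let $Q_1$ be its unipotent radical, and let $\Lambda$ be the derived subgroup of a Levi factor. The group $\Lambda$ is quasisimple and classical of rank at least $\ell-2$. It normalizes $Q_1$ and does not centralize it. The numbers $|Q_1|$, $[G_1:N_{G_1}(Q_1)]$ and $|\operatorname{Out}G|$ are all at most $q^{C\ell}$.

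We claim that some irreducible constituent of $Q_1$ in $\Omega_1$ has multiplicity at most $a_0q^{-c\ell}$. The group $\Lambda$ permutes the isotypic components.

- If it moves one, then that component has at least $q^{c\ell}$ translates by (F1), and the claim follows.
- Otherwise $\Lambda$ acts projectively on each irreducible constituent. These actions are not all trivial, since $\Lambda$ does not centralize $Q_1$. By (F1) some constituent has dimension at least $q^{c\ell}$, and the claim follows again.

Let $Q_i\le G_i$ be an $H$-conjugate of $Q_1$, and put $Q=Q_1\times\dots\times Q_k$. By the claim, $Q$ has a constituent in $U$ of multiplicity at most $mq^{-c\ell k}$. Every $H$-conjugate of $Q$ is a product of images of the $Q_i$ under automorphisms of the $G_i$. Hence $|Q|^2[H:N_H(Q)]\le q^{C\ell k}$. Apply Reduction II with $a=q^{c\ell k}$.

The constants in the four cases do not depend on $C_0$, so one large $C_0$ serves for all of them. ∎

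### B.3 Cyclic quotients

Write $z(K)$ for the largest order of a cyclic quotient of $K$.

**Lemma B.4.** *If $H$ is transitive of degree $n$ and $K\le H$, then $z(K)\le n^4[H:K]^C$.*

*Proof.* We first show that $z(K)\le[G:K]^C$ when $K$ is a subgroup of a nonabelian simple group $G$. This is clear if $K=G$ or if $|G|$ is bounded.

For $G$ of Lie type, proper subgroups have index at least $q^{c\ell}$ by (F1). Element orders are at most $q^{C\ell}$, because $G$ is a section of the linear group of a vector space of that size.

For $G=A_t$, element orders are at most $2^t$, which settles indices of at least $2^{t/2}$. For smaller index, (F4) gives $[G:K]\ge\binom ts\ge2^s$. Also $K$ has the perfect normal subgroup $A_{t-s}$ with quotient inside $S_s$, so $z(K)\le2^s$.

Next take a subnormal series of $H$ whose factors are abelian or nonabelian simple. Intersecting it with $K$ gives a subgroup $K_i$ of each factor. The indices of the $K_i$ multiply to $[H:K]$. Moreover $z(K)\le\prod_iz(K_i)$, since $z(K)\le z(N)z(K/N)$ whenever $N\trianglelefteq K$. It remains to find such a series in which the exponents of the abelian factors multiply to at most $n^4$.

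Take a maximal chain of block systems, from the whole set down to singletons, and let $N_j$ be the kernel of the action on the $j$th system. The stabilizer of a block acts on its $n_j$ sub-blocks as a primitive group, and $\prod_jn_j=n$. The group $Y=N_j/N_{j+1}$ is a subdirect product of $b$ copies of a normal subgroup $B$ of that primitive group, where $b$ is the number of blocks.

Let $B=B_0>B_1>\cdots$ be a chief series, and put $Y_i=Y\cap B_i^{\,b}$. Then $Y_i/Y_{i+1}$ embeds in $(B_i/B_{i+1})^b$.

- If $B_i/B_{i+1}$ is an elementary abelian $p$-group, then $Y_i/Y_{i+1}$ is abelian of exponent at most $p$.
- Otherwise each coordinate projection of $Y_i/Y_{i+1}$ is normal in $B/B_{i+1}$, so it is trivial or all of $B_i/B_{i+1}$. Then $Y_i/Y_{i+1}$ is a subdirect product of nonabelian simple groups, hence a direct product of such groups, and we refine it into simple factors.

By (F3), the primes $p$ arising at level $j$ multiply to at most $n_j^4$. ∎

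### B.4 Proof of Theorem 2.4

At the price of a factor $\sqrt m$ we may assume that $U$ is irreducible. Let $\|v\|=1$ and $\delta=\max_s\|sv-v\|$. Take $K$ and $E$ from Proposition B.3, and put $N=m^{C_0}$. Compressing operators to an invariant subspace is equivariant, so we may assume that $E$ is irreducible under $K$.

Suppose $\dim E=1$. Then $K$ acts on $E$ by a character, whose order is at most $n^4N^C$ by Lemma B.4. So $U$ is spanned by an $H$-orbit of size at most $n^4N^{C+1}$, and Lemma B.1 finishes the proof.

Suppose $\dim E\ge2$. By Schur's lemma, the average of $\|\Pi_{hE}v\|^2$ over $h\in H$ is $\dim E/m$. After conjugating $(K,E)$ we may assume that $\|\Pi_Ev\|^2\ge1/m$. Let $u$ be the unit vector along $\Pi_Ev$, and put
$$Y=uu^*-\frac{I_E}{\dim E}.$$
This operator is traceless and has Hilbert–Schmidt norm at least $1/\sqrt2$.

By Schreier's lemma, $K$ is generated by words of length at most $2N$ in $S\cup S^{-1}$. Each such word moves $u$ by at most $2N\sqrt m\,\delta$, and so moves $Y$ by at most $4N\sqrt m\,\delta$.

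The traceless operators on $E$ form an $N$-spanned space of dimension at most $m^2$. By Schur's lemma it has no nonzero invariant vector. Lemma B.1 gives
$$4N\sqrt m\,\delta\ge\frac{1}{\sqrt2\,N^{3/2}m}.\qquad∎$$

## Appendix C. The Upper Bounds

Write $\kappa=\kappa_\varepsilon$.

### C.1 Proof of Lemma 2.5

Let $W$ attain $D=D(H)\le\kappa$, and let $\psi_1,\dots,\psi_m$ be an orthonormal basis of $W$. Put $\psi=m^{-1/2}(\psi_1,\dots,\psi_m)$, extended by zero off the support of $P_H$. Then $\psi(hz)=h\psi(z)$ for an orthogonal action of $H$ on $\mathbb R^m$ isomorphic to $W$. In particular $\|\psi\|$ is $H$-invariant, so
$$\mathbb E_P\|\psi\|^2=\mathbb E_{P_H}\|\psi\|^2=1,\qquad\|\mathbb E_P\psi\|=D^{-1/2}.$$
Define
$$\phi=\frac{\psi\,\mathbf 1\{\|\psi\|\le2\sqrt D\}}{2\sqrt D},\qquad v=\mathbb E_P\phi .$$
The truncation changes $\mathbb E_P\psi$ by at most $1/(2\sqrt D)$. Hence $\|v\|\ge1/(4\kappa)$. Also $\|\phi\|\le1$, and $\mathbb E_{hP}\phi=hv$ for $h\in H$.

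Let $H'$ be generated by the elements $h\in H$ with $\|hv-v\|<\delta$. It contains $G_P$, and different cosets of $H'$ give vectors at least $\delta$ apart. Since $\delta\le\gamma\|v\|$, the subgroup $H'$ is proper provided every generating set of $H$ has an element moving $v$ by at least $\gamma\|v\|$. We now verify this.

The group $H$ has at most $r$ orbits on the positions. Choose one point from each. Then $H$ acts faithfully on the orbit of the resulting tuple, so it is a transitive group of degree $n\le L^r$.

In case (c), every element of $H$ is a word of length at most $\exp(C(\log n)^5)$ in any generating set and its inverses (Helfgott and Seress, 2014). The vectors $hv$ average to zero, so some $h$ moves $v$ by at least $\|v\|$. The triangle inequality gives the required bound.

In case (b), let $P_X$ be the input law. Exchangeability gives $(hP)(X,y)\le P_X(X)$ for every $h$. Therefore
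$$\|\rho_H\|^2=\mathbb E_h\|h\rho_H\|^2=\sum_{z}\frac{\mathbb E_h[(hP)(z)^2]}{P_H(z)}\le\sum_{X,y}P_X(X)=V .$$
It follows that $m=D\|\Pi_W\rho_H\|^2\le V\kappa$. Apply Theorem 2.4 to the complexification of $W$. ∎

### C.2 A network that follows the chain of subgroups

Repeated use of Lemma 2.5 gives a chain $S_L=H_0>H_1>\dots>H_T$ with $\mathcal E(H_T)<\varepsilon$, together with maps $\phi_0,\dots,\phi_{T-1}$. Here $T\le\log_2L!\le L^2$. Let $F_*$ be an $H_T$-invariant predictor with error below $\varepsilon$. If $T=0$, no training is needed.

We first reduce the dimension. Apply the Johnson–Lindenstrauss lemma to the values of $\phi_j$, the vectors $\mathbb E_{hP}\phi_j$ and their differences. After composing with a linear map, $\phi_j$ takes values in the unit ball of $\mathbb R^d$ with $d=O(L\log(LV))$, and Lemma 2.5 holds with $\delta/2$ in place of $\delta$.

For each coset of $H_{j+1}$ in $H_j$, fix a representative, and call $\{\mathbb E_{hP}\phi_j:h\text{ in the coset}\}$ its *cluster*.

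**The network.** The weights are $w=(w_0,\dots,w_{T-1})$, with each $w_j\in\mathbb R^d$ initialized at zero. Fix $j\le T$ and coset representatives $h_0,\dots,h_{j-1}$, and put $g_j=h_0\cdots h_{j-1}$. Consider the region of weight space in which

- $w_i$ is within $\delta/8$ of the cluster of $h_i$, for each $i<j$;
- $\|w_j\|\le\delta/8$, if $j<T$.

Different regions are at least $\delta/4$ apart. So there is a smooth function $F_0$ such that, on a neighborhood of each region,
$$F_0(w;X)_y=\begin{cases}\langle w_j,\ \phi_j(g_j^{-1}X,y)\rangle,&j<T,\\[2pt] F_*(g_T^{-1}X)_y,&j=T.\end{cases}$$

The positional encodings are scalars, uniform on $[0,1]$. Let $\omega(p)$ be smooth, equal to $1$ when $p$ is increasing with gaps at least $1/(20L^2)$, and equal to $0$ unless $p$ is strictly increasing. The network
$$F(w,p;X)=\sum_{g\in S_L}\omega(gp)\,F_0(w;gX)$$
satisfies (1).

**Training.** Take $\eta=1$, $R=2$, $\lambda=0$, and
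$$\zeta=\frac{\delta}{100VL^2},\qquad\tau=\frac{\zeta}{20\,T\sqrt{Td+L}} .$$
By a union bound and Markov's inequality, with probability at least $4/5$ the initial encodings are $1/(10L^2)$ apart and $\sum_t\|\tau\xi_t\|\le\zeta/2$. The following argument uses only that the perturbations have total norm at most $\zeta$.

The gradient in $p$ vanishes throughout, and the order of the encodings never changes. Hence $F(w,p;X)=F_0(w;g_*X)$ for one fixed permutation $g_*$.

We claim that after $j$ steps, $w$ lies in a region of level $j$ with $g_j^{-1}g_*\in H_j$. Suppose this holds up to step $j<T$. So far $w_j$ has received only noise, so $\|w_j\|\le\zeta$. In the present region only $w_j$ has a nonzero gradient. Writing $\Phi(X,y)=\phi_j(g_j^{-1}g_*X,y)$, this gradient is
$$\sum_{y'}\langle w_j,\Phi(X,y')\rangle\,\Phi(X,y')-\Phi(X,y).$$
The first term has norm at most $V\zeta$, so no clipping occurs.

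After this step, and at all later steps, $w_j$ is within $(V+1)\zeta\le\delta/8$ of $\mathbb E_P\Phi$. That vector belongs to the cluster of the coset $g_j^{-1}g_*H_{j+1}$. If $h_j$ is its representative, then $g_{j+1}^{-1}g_*\in H_{j+1}$, which proves the claim.

After $T$ steps the output is $F_*(g_T^{-1}g_*X)=F_*(X)$. The cost is
$$4T/\tau^2\le(LV)^C\kappa^2/\gamma^2 .$$
Substituting the two values of $\gamma$ gives (b) and (c).

### C.3 Realization by a transformer

We use the power sum representation of symmetric functions, as in Zaheer et al. (2017). On a large cube in parameter space, approximate each $F(\,\cdot\,;X)$ in $C^1$ by a polynomial, and average over $S_L$ to restore (1).

For a fixed histogram of tokens, the result is symmetric in each group of variables $\{p_a:x_a=i\}$. It is therefore a polynomial in $w$ and the quantities
$$s_{i,k}=\frac1L\sum_a\mathbf 1\{x_a=i\}\,p_a^k,\qquad i\in[V],\ \ 0\le k\le L .$$
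The histogram is $(s_{i,0})_i$, so interpolation gives one polynomial valid for all histograms.

A tokenwise MLP approximates the summands, and an attention head with zero query and key weights averages them. A second MLP, which receives $w$ as a trainable bias, approximates the polynomial. With a smooth non-polynomial activation, both approximations can be made arbitrarily accurate in $C^1$ on compact sets (Pinkus, 1999, Theorem 4.1).

Freeze all weights except $w$ and $p$. Choose the accuracy so that the gradient errors sum to at most $\zeta/2$ and the final error stays below $\varepsilon$. The argument of C.2 then applies unchanged. This completes the proof of Theorem 2.3. ∎

*Proof of Remark 3.3.* In C.1, choose $W$ to minimize the modified ratio, and let $M$ be the dimension of the rational representation containing it. As before, $M\le V\kappa_\varepsilon^{\mathbb Q}$.

In B.4, transitivity was used only to bound the order $q$ of a character of $K$. All $\varphi(q)\ge\sqrt{q/2}$ Galois conjugates of that character occur in the rational representation, so $q\le2M^2$. Hence Lemma 2.5 holds with $\kappa_\varepsilon^{\mathbb Q}$ in place of $\kappa_\varepsilon$ and $\gamma=(V\kappa^{\mathbb Q}_\varepsilon)^{-C}$. The rest of the proof is the same. ∎

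## Appendix D. Proofs for Section 3

### D.1 Proof of Corollary 3.1

For these primes, a transitive group of degree $L$ is $S_L$, $A_L$ or a subgroup of the affine group $\mathrm{AGL}_1(L)$. This follows from Burnside's theorem and Guralnick (1983).

In the affine case $|H|\le L^2$. The invariant predictor $P_H(\cdot\mid X)$ shows that
$$\mathcal E(H)\le\mathbb E_P\|P(\cdot\mid X)-P_H(\cdot\mid X)\|_1\le2\|P-P_H\|_1 .$$
If $\mathcal E(H)\ge\varepsilon$, then $\operatorname{tr}\Sigma_H=\|\rho_H-1\|^2\ge\varepsilon^2/4$. The rank of $\Sigma_H$ is at most $|H|$, so $D(H)\le4L^2/\varepsilon^2$.

Since $V<L$, every sequence is fixed by some transposition, and so $P_{A_L}=P_{S_L}$. Then $\Sigma_{S_L}$ is the average of $\Sigma_{A_L}$ and a conjugate of it. This gives $D(A_L)\le D(S_L)$. ∎

### D.2 Proof of Proposition 3.2

Let $L$ be the sum of the first $s$ odd primes, and let $\sigma$ have one cycle of each of these lengths. Its centralizer is $\langle\sigma\rangle$. For large $s$, its order $q$ satisfies $e^{\sqrt L}\le q\le2^L$.

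Let $X$ be a uniform ordering of $L$ distinct tokens. Let $y$ take two values, written $\pm1$, with conditional mean $f=(f_1+f_2+f_3)/6$. The three functions are as follows.

- $f_1(X)=1$ if $\sigma$ maps the position of token 1 to the position of token 2, and $f_1(X)=0$ otherwise.
- $f_2(\sigma^kX_0)=\cos(2\pi k/q)$, where one base point $X_0$ is chosen independently and uniformly in each $\langle\sigma\rangle$-orbit.
- $f_3$ takes independent uniform values $\pm1$.

Norms below refer to the uniform law of $X$. Let $\mathcal F$ be the space of functions of the positions of tokens 1 and 2, so $\dim\mathcal F\le L^2$. Let $\mathcal G$ be the plane spanned by the translates $\sigma^kf_2$.

Consider the norms $\|\Pi_{\mathcal F}f_2\|$, $\|\Pi_{\mathcal F}f_3\|$ and $\|\Pi_{\mathcal G}f_3\|$, and the inner products $\langle f_3,\sigma^kf_3\rangle$ for $0<k<q$. Each has second moment at most $L^2q/L!$. For large $L$ we can therefore fix the random choices so that all are at most $1/q$ in absolute value.

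Because $|f|\le1/2$, every mixture of the $hP$ is within a factor $2$ of the uniform law on its support. So, for any random $h$, the maximal variance ratio in Proposition 2.1 and Lemma A.1 is within a constant factor of $\|\operatorname{Cov}_h(hf)\|$.

**Every subgroup is cheap.** If $H\not\le\langle\sigma\rangle$, at least half of its elements satisfy $\|hf_1-f_1\|^2\ge L^{-2}$. The covariance then has trace $\Omega(L^{-2})$ on $\mathcal F$, and $D(H)=O(L^4)$.

If $1\ne H\le\langle\sigma\rangle$, then $H$ rotates $\mathcal G$ without fixed vectors. The invariant function $f_1$ is orthogonal to $\mathcal G$, so $\|\Pi_{\mathcal G}f\|=\Omega(1)$ and $D(H)=O(1)$. The trivial group has $\mathcal E(H)=0$. Hence $\kappa_\varepsilon=O(L^4)$.

**The dataset is hard.** Let $h$ be uniform on $\{\sigma^k:0\le k<J\}$, where $J=\lfloor\sqrt q\rfloor$. These permutations fix $f_1$ and move $f_2$ by $O(J/q)$. The translates of $f_3$ have a Gram matrix of norm at most $2$. Therefore $\|\operatorname{Cov}_h(hf)\|=O(1/J)$.

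On the other hand, every predictor $F$ satisfies
$$\mathbb E_h\,\mathcal E_{hP}(F)\ge\tfrac12\operatorname{tr}\operatorname{Cov}_h(hf)=\tfrac1{72}-o(1).$$
Lemma A.1, with $b=1/100$ and $\varepsilon=1/200$, gives $\mathcal C_{1/200}(P)\ge c\sqrt q\ge c\,e^{\sqrt L/2}$. ∎
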